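\documentclass[twocolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[T1]{fontenc}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\B}{\mathbf{B}}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\iv}[2]{[#1\,{:}\,#2]}
\newcommand{\msb}{\pi_{\downarrow}}

\begin{document}
\title{LinAdd: Tight BDD Bounds and Linear-Time Formal Verification
for Conditional Sum and Prefix Adders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The BDDs of the Ripple Carry Adder (RCA), the Conditional Sum Adder (CoSA) and the Carry Look Ahead Adder (CLA) are known to be constructible in polynomial time. For $n$ bits and a carry input, the most recent bounds are $O(n^2)$, $O(n^4)$ and $O(n^3)$.

We determine the exact orders of growth. If the computed table is kept between gates and a table access takes constant time, symbolic simulation under the best fixed variable order costs $\Theta(n)$ for the RCA and $\Theta(n\log n)$ for the CoSA. For the CLA it costs $\Theta(n\log n)$ with a Brent--Kung or Sklansky network and $\Theta(n^2)$ with a Kogge--Stone network. The lower bound $\Omega(n\log n)$ holds for every adder of logarithmic depth and fan-in at most three.

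We then avoid these lower bounds by a compressed form of BDDs. One deterministic algorithm, given only the flat netlist, verifies the RCA, the CoSA and the CLA over any prefix network in time linear in the circuit size. If $k$ gates of such an adder are changed or inserted arbitrarily, the time grows by a factor of at most $2^{O(k)}$.
\end{abstract}

\section{Introduction}

A formal verification tool is most useful when its run time is known before it is started. Equivalence checking is coNP-complete, so such guarantees can be expected only for restricted classes of circuits. Adders are a basic test case, since they occur in nearly every data path and come in many architectures.

Drechsler \cite{Dre:21} proved that symbolic simulation with BDDs is polynomial for the {\em Ripple Carry Adder} (RCA), the {\em Conditional Sum Adder} (CoSA) and the {\em Carry Look Ahead Adder} (CLA). Mahzoon and Drechsler supplied explicit bounds \cite{MD:21a,MD:21b}. The best bounds we are aware of are those of M\"uller and Drechsler \cite{MD:26}, which are listed in Table~\ref{ta:results}. For the Brent--Kung adder without carry input they obtain $O(n^2\log n)$. Their analysis charges each operation with the product of the operand sizes. A finer count alone cannot lead below $n^2$, since under their variable order the outputs already have quadratically many nodes (Remark~\ref{re:lsb}).

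With other proof engines, linear time is known for circuits of constant cutwidth, such as the RCA \cite{NKD:23,MND:26}. A prefix computation that is given in terms of an abstract associative operator can be checked with the interval abstraction of Chong, Donaldson and Ketema \cite{CDK:14}. We make no assumption on the cutwidth, and our algorithms see only gates.

\begin{table*}[t]
\centering
\begin{tabular}{l|c|c|c|c}
Circuit & Gates & Bound in \cite{MD:26} & BDDs, best order & Block diagrams\\ \hline
RCA & $\Theta(n)$ & $O(n^2)$ & $\Theta(n)$ & $O(n)$\\
CoSA & $\Theta(n\log n)$ & $O(n^4)$ & $\Theta(n\log n)$ & $O(n\log n)$\\
CLA, Brent--Kung & $\Theta(n)$ & $O(n^3)$ & $\Theta(n\log n)$ & $O(n)$\\
CLA, Sklansky & $\Theta(n\log n)$ & $O(n^3)$ & $\Theta(n\log n)$ & $O(n\log n)$\\
CLA, Kogge--Stone & $\Theta(n\log n)$ & $O(n^3)$ & $\Theta(n^2)$ & $O(n\log n)$\\
CLA, any network of $M$ cells & $O(n+M)$ & $O((n+M)n^2)$ & $O((n+M)n)$ & $O(n+M)$
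\end{tabular}
\caption{Verification time for $n$-bit adders with carry input. The last two columns are proved here. The BDD upper bounds use the cost model of Section~\ref{sub:sim}.}\label{ta:results}
\end{table*}

In this paper, the result of \cite{Dre:21} is strengthened in four ways. Gates have fan-in at most three throughout.
\begin{enumerate}
\item For the three architectures, with the standard prefix networks in the CLA, the cost of symbolic simulation is determined up to a constant factor. The upper bounds need only the reversed variable order and a computed table that is kept between gates. The lower bounds hold for every fixed order.
\item For $\gamma\log n\le d\le n$, where $\gamma$ is a constant, the least such cost over {\em all} adders of depth at most $d$ and all fixed orders is $\Theta(n\log n/\log(d/\log n))$.
\item With compressed BDDs, which we call block diagrams, all adders in Table~\ref{ta:results} are verified in time linear in their size. This extends to every circuit in which each signal is a function of boundedly many inputs and generate or propagate functions of intervals.
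\item For the adders in Table~\ref{ta:results} the guarantee survives design errors. After $k$ arbitrary gate edits the time is $2^{O(k)}$ times the circuit size.
\end{enumerate}

Section~\ref{se:notdef} fixes the notation and the cost model. Section~\ref{se:circ} describes the architectures in a common form. The first two results are proved in Section~\ref{se:bdd} and the other two in Section~\ref{se:lin}. We close with open problems.

\section{Notation and Definition}\label{se:notdef}

Let $\B=\{0,1\}$ and $n\ge2$; $\log$ is the binary logarithm. A gate computes a Boolean function of at most three predecessors. A {\em signal} is an input or a gate, and $|C|$ is the number of signals of the circuit $C$. Inputs have depth $0$.

\subsection{Adder Function}

An adder has the inputs $c_{-1}$ and $a_i,b_i$ for $0\le i<n$. Its outputs are $s_0,\ldots,s_{n-1}$ and $c_{n-1}$, where
$$c_i=a_ib_i+(a_i+b_i)c_{i-1},\quad s_i=a_i\oplus b_i\oplus c_{i-1}.$$
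To {\em verify} a circuit with named inputs and outputs is to decide whether it computes these functions.

{\em Position} $i\ge0$ holds the letter $x_i=(a_i,b_i)\in\B^2$. Position $-1$ holds $x_{-1}=(c_{-1},b_{-1})$, where $b_{-1}$ is a dummy variable. The interval of positions $j,j-1,\ldots,i$ is written $\iv{j}{i}$. For $0\le i\le j$ we use the functions
$$p_{j,i}=\prod_{l=i}^{j}(a_l\oplus b_l),\qquad t_{j,i}=\prod_{l=i}^{j}(a_l+b_l),$$
$$g_{j,i}=a_jb_j+\bigvee_{l=i}^{j-1}p_{j,l+1}\,a_lb_l .$$
Then $c_j=g_{j,0}+p_{j,0}c_{-1}$.

\subsection{Binary Decision Diagrams}

BDDs are reduced and ordered and have no complemented edges \cite{Bry:86}. The nodes labeled $y$ in the BDD of $f$ correspond to the subfunctions that arise by fixing all variables before $y$ and that depend on $y$. Equal nodes of different functions are shared.

Synthesis uses the operator {\em ite} \cite{BRB:90}. A call returns at once in a terminal case or if its argument triple is in the computed table. Otherwise it is {\em expanded}: it makes two recursive calls on the cofactors with respect to the top variable, creates at most one node, and stores the result.

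\subsection{Symbolic Simulation}\label{sub:sim}

Symbolic simulation builds the BDD of every signal, in topological order and under a fixed variable order $\pi$. Each gate type is evaluated by a fixed expression of {\em ite} calls. As in \cite{Dre:21}, a table access is assumed to take constant time. The unique table and the computed table are kept for the whole run.

The {\em cost} $T(C,\pi)$ is $|C|$ plus the number of all {\em ite} calls, recursive ones included. Let $N(C,\pi)$ be the number of inner nodes in the shared BDD of all signals. Then $T(C,\pi)\ge N(C,\pi)$. Our lower bounds are proved for $N$, so they do not depend on how synthesis or the tables are implemented.

\section{Circuit Realization}\label{se:circ}

Carry computation is a product in a finite semigroup \cite{LF:80}. We use three {\em codes}. Each consists of pairs $v_i$ for $i\ge0$ and an operation on pairs $u=(u_0,u_1)$ and $y=(y_0,y_1)$:
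\begin{enumerate}
\item $v_i=(a_ib_i,\,a_i\oplus b_i)$,\\ $u\circ y=(u_0+u_1y_0,\,u_1y_1)$.
\item $v_i=(a_ib_i,\,a_i+b_i)$, with the same operation.
\item $v_i=(a_ib_i,\,a_i+b_i)$, $u\circ y=(u_{y_0},u_{y_1})$.
\end{enumerate}
Both operations are associative on all of $\B^2$. The one in code 3 is the composition of maps $\B\to\B$ and is realized by two multiplexers.

Put $v_{-1}=(c_{-1},0)$ and $v_{j,i}=v_j\circ\cdots\circ v_i$. For $I=\iv{j}{i}$ we also write $v_I$. If $i\ge0$, then in the three codes $v_{j,i}$ equals
\begin{equation}\label{eq:codes}
(g_{j,i},p_{j,i}),\quad(g_{j,i},t_{j,i}),\quad(g_{j,i},g_{j,i}+p_{j,i}).
\end{equation}
The first component of $v_{j,-1}$ is always $c_j$. For $i\ge0$ let $v'_i=(a_i\oplus b_i,\overline{a_i\oplus b_i})$.

An {\em interval circuit} uses one code and consists of gate-disjoint cells from a fixed finite library. There are three kinds of cells.
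\begin{itemize}
\item A {\em leaf} has a range $\iv{i}{i}$ and reads $x_i$. It supplies the pair $v_i$, which is called {\em plain}, and for $i\ge0$ the pair $v'_i$, which is not.
\item A {\em product cell} of type $(j,m,i)$, where $j>m\ge i$, has the range $\iv{j}{i}$. It reads an upper pair $U$ from a cell of range $\iv{j}{m+1}$ and a plain lower pair $V$ from a cell of range $\iv{m}{i}$. It computes $U\circ V$ for all $U,V\in\B^2$. The result is plain exactly if $U$ is.
\item A {\em sum cell} has a type $(j,j-1,-1)$ and the range $\iv{j}{-1}$. It reads $U=v'_j$ from a leaf and a plain pair $V$ from a cell of range $\iv{j-1}{-1}$. It computes $U_0\oplus V_0=s_j$ and feeds no other cell.
\end{itemize}
Gates on which no output depends may be left out. A plain pair of range $\iv{j}{i}$ equals $v_{j,i}$. Any other pair of this range is the same product with $v'_j$ in place of $v_j$.

For the CoSA and the three named prefix networks below, $n\ge4$ is a power of two. An interval is {\em aligned} if it arises from $\iv{n-1}{0}$ by repeated halving. Each position $l\ge0$ lies in $1+\log n$ aligned intervals.

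\subsection{Ripple Carry Adder}

The RCA uses code 2, or code 1 if its full adders are built from half adders. The full adder at position $j$ consists of a leaf, a product cell and a sum cell. The last two have the type $(j,j-1,-1)$.

\subsection{Conditional Sum Adder}

The CoSA \cite{Skl:60} uses code 3. We take the usual version with $\Theta(n\log n)$ gates, in which equal sub-adders are shared. A pair holds the values of a sum or carry bit for the incoming carries $0$ and $1$.

Consider an aligned interval with upper half $H$ and lower half $\iv{m}{i}$. Its multiplexer stage multiplies each sum pair of $H$, and the carry pair of $H$, by $v_{m,i}$. These are product cells of the types $(j,m,i)$ with $j\in H$. The carry input can be applied in a last stage, by cells of the types $(j,-1,-1)$. Alternatively it enters at position $0$ by cells of type $(0,-1,-1)$, and the lower end $i=0$ is replaced by $-1$ in all other types. Both variants are covered.

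\subsection{Carry Look Ahead Adder}

The CLA uses code 1. A {\em prefix network} is any network of product cells that computes all $v_{j,0}$. It is followed by product cells of the types $(j,-1,-1)$ and by the sum cells. Three networks are standard.
\begin{itemize}
\item The {\em Brent--Kung} network \cite{BK:82} gives the CLA of linear size and logarithmic depth considered in \cite{Dre:21}. The upper range of each cell is aligned. The lower range has the same length or reaches down to $0$.
\item The {\em Sklansky} network \cite{Skl:60} has, for each aligned interval with halves $H$ and $\iv{m}{i}$, cells of the types $(j,m,i)$ with $j\in H$.
\item The {\em Kogge--Stone} network \cite{KS:73} has, for $0\le h<\log n$ and $2^h\le j<n$, a cell of type
$$(j,\;j-2^h,\;\max\{0,j-2^{h+1}+1\}).$$
\end{itemize}

\section{Optimal BDD Construction}\label{se:bdd}

\begin{remark}\label{re:lsb}
Under the order $c_{-1},a_0,b_0,a_1,b_1,\ldots$ of \cite{Dre:21,MD:26}, the BDD of $s_j$ has a node labeled $a_l$ for every $0\le l\le j$. The highest position on which this node depends is $j$. Hence the outputs of any adder have at least $n(n+1)/2$ different nodes.
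\end{remark}

We therefore use the order
$$\msb:\quad a_{n-1},b_{n-1},\ldots,a_0,b_0,c_{-1}.$$
It is known that the outputs have a shared BDD of linear size when the most significant bits come first \cite[Section~4.4]{Weg:2000}. We show that much of the work on the internal signals is shared as well.

For an interval circuit $C$, let $W(C)$ be the set of all triples $(l,m,i)$ such that some cell has a type $(j,m,i)$ with $m<l\le j$. The upper end $j$ is not part of the triple.

\begin{lemma}\label{le:count}
For every interval circuit $C$,
$$T(C,\msb)=O(|C|+|W(C)|).$$
\end{lemma}
\begin{proof}
Each argument triple is expanded at most once in the whole run, and an expansion causes two calls. So it suffices to count the different expanded triples. A gate in a leaf causes $O(1)$ of them.

Consider a gate in a cell of type $(j,m,i)$ with input pairs $U,V$. Each of its $O(1)$ initial calls has the arguments $\Phi(U,V)$ for one of the finitely many maps $\Phi:\B^4\to\B^3$. Take a triple that is expanded during this call, and let its top variable belong to position $l$. The triple arises from $\Phi(U,V)$ by fixing all positions above $l$, and possibly $a_l$. There are three cases, in which $\alpha,\alpha'\in\B^2$ denote constants.
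\begin{enumerate}
\item $l=j$. There are $O(1)$ such triples per gate.
\item $m<l<j$. Fixing the positions above $l$ turns $U$ into $\alpha\circ v_{l,m+1}$ and leaves $V=v_{m,i}$. Over the whole circuit there are $O(1)$ such triples for each $(l,m,i)\in W(C)$.
\item $i\le l\le m$. Now $U$ becomes $\alpha$, and $V$ becomes $v_{l,i}$ or $\alpha'\circ v_{l,i}$. Over the whole circuit there are $O(1)$ such triples for each pair $(l,i)$.
\end{enumerate}
In the last case at most $n+1$ pairs have $l=i$. If $l>i$, follow the lower inputs from the cell until $l$ lies in the upper range. The lower end stays $i$ on the way, so $(l,m',i)\in W(C)$ for some $m'$. Thus at most $n+1+|W(C)|$ pairs occur.
\end{proof}

The matching lower bound needs no assumption on the architecture.

\begin{theorem}\label{th:lower}
For every $n$-bit adder $C$ of depth $d$ and every variable order $\pi$,
$$N(C,\pi)\ \ge\ \frac{n\ln n}{2\ln(6d/\ln n)}.$$
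In particular, $d=O(\log n)$ implies that $N(C,\pi)$ is $\Omega(n\log n)$.
\end{theorem}
\begin{proof}
Let $\xi$ be the assignment with $c_{-1}=1$, all $a_l=1$ and all $b_l=0$. For a signal $f$, let $P(f)$ be the sequence of inner nodes that $\xi$ visits in the BDD of $f$. It contains a node labeled $y$ exactly if $f$ still depends on $y$ after the variables before $y$ are fixed according to $\xi$. We use three facts.
\begin{itemize}
\item[(a)] $P(c_{n-1})$ contains a node labeled $a_l$ for every $l$, because flipping $a_l$ in $\xi$ changes $c_{n-1}$.
\item[(b)] If the path of a gate contains a node labeled $y$, so does the path of one of its predecessors.
\item[(c)] Two paths that share a node agree from there on.
\end{itemize}
For a node $u$ on some path, let $\beta(u)$ be the least depth of a signal whose path contains $u$. Suppose that $\beta$ takes the value $h$ on $P(f)$. Take the first node of $P(f)$ with this value, and fix a signal $f[h]$ of depth $h$ whose path contains it. By (c), $P(f[h])$ contains {\em all} nodes of $P(f)$ with value $h$.

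We trace each variable $a_l$ back through the circuit, starting with $f_0=c_{n-1}$. Given $f_r$, let $u_r$ be the node labeled $a_l$ on $P(f_r)$, and put $h_r=\beta(u_r)$. Then $u_r$ lies on $P(f_r[h_r])$. If $h_r=0$, then $f_r[0]$ is the input $a_l$; we stop and put $\mu_l=r$. Otherwise $f_r[h_r]$ is a gate. By (b) there is an $e_r\in\{1,2,3\}$ such that the path of its $e_r$-th predecessor contains a node labeled $a_l$. This predecessor is $f_{r+1}$.

The depth of $f_{r+1}$ is less than $h_r$, so $d\ge h_0>h_1>\cdots$. Hence the nodes $u_r$ are distinct. They are all labeled $a_l$, and therefore $N(C,\pi)\ge\sum_l\mu_l$.

The pairs $(h_r,e_r)$ with $r<\mu_l$ determine $f_1,\ldots,f_{\mu_l}$ one after the other, and then $a_l=f_{\mu_l}[0]$. So at most $\binom{d}{\mu}3^\mu$ indices $l$ have $\mu_l=\mu$. Put $z=\ln n/(6d)$. Since $3^d\ge n$, we have $z<1$. If $\bar\mu$ is the mean of the $\mu_l$, convexity gives
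$$nz^{\bar\mu}\le\sum_{l=0}^{n-1}z^{\mu_l}\le(1+3z)^d\le e^{3zd}=\sqrt n .$$
Thus $\bar\mu\ge\ln n/(2\ln(1/z))$, which proves the claim.
\end{proof}

\subsection{Ripple Carry Adder}

All types in the RCA are $(j,j-1,-1)$, so $|W(C)|=n$. Since $|C|=\Theta(n)$, Lemma~\ref{le:count} yields:

\begin{theorem}\label{th:rca}
For the RCA, $T(C,\msb)=\Theta(n)$.
\end{theorem}

In particular, the BDDs of the specification can be built in $O(n)$ steps. They are compared with the outputs of a circuit by $n+1$ pointer tests. The upper bounds below therefore cover the complete verification.

\subsection{Conditional Sum Adder}

All cells in the multiplexer stage of an aligned interval have the same $m$ and $i$. So a position $l$ occurs in $W(C)$ with at most one pair $(m,i)$ per aligned interval containing it, and possibly with $(-1,-1)$. Hence $|W(C)|=O(n\log n)$. The depth is $O(\log n)$, so Lemma~\ref{le:count} and Theorem~\ref{th:lower} give:

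\begin{theorem}\label{th:cosa}
For the CoSA, $T(C,\msb)=O(n\log n)$, and $N(C,\pi)=\Omega(n\log n)$ for every order $\pi$.
\end{theorem}

\subsection{Carry Look Ahead Adder}

For one of the networks a stronger lower bound holds.

\begin{lemma}\label{le:ks}
For the CLA with the Kogge--Stone network, $N(C,\pi)\ge n^2/16$ for every order $\pi$.
\end{lemma}
\begin{proof}
For every interval $\iv{j}{i}\subseteq\iv{n-1}{0}$ of length $n/2$, the function $g_{j,i}$ is a signal. Set all $a_l$ and $b_i$ to $1$ and the other $b_l$ to $0$. Flipping any $a_l$ with $i\le l\le j$ changes $g_{j,i}$. So if $l,l'\in\iv{j}{i}$ and $a_l$ precedes $a_{l'}$ in $\pi$, the path of this assignment contains a node labeled $a_l$ that depends on $a_{l'}$.

Let $n/4\le\lambda<n/2\le\nu<3n/4$. The interval of length $n/2$ with upper end $\nu$ contains $\lambda$. The one with lower end $\lambda$ contains $\nu$. If $a_\lambda$ precedes $a_\nu$, the first interval yields a node labeled $a_\lambda$ whose highest essential position is $\nu$. Otherwise the second yields a node labeled $a_\nu$ whose lowest essential position is $\lambda$. The label shows which case applies, so the node determines $(\lambda,\nu)$. There are $n^2/16$ such pairs.
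\end{proof}

The cells behind the prefix network contribute at most $2n$ triples to $W(C)$. In the Brent--Kung network, a position occurs with at most two pairs $(m,i)$ per aligned interval containing it, and in the Sklansky network with at most one. In any network a cell contributes at most the length of its upper range. For Kogge--Stone these lengths sum to at most $\sum_h n2^h<n^2$. With Theorem~\ref{th:lower} and Lemmas~\ref{le:count} and~\ref{le:ks} this proves:

\begin{theorem}\label{th:cla}
For the CLA, $\min_\pi T(C,\pi)$ is $\Theta(n\log n)$ with the Brent--Kung or Sklansky network and $\Theta(n^2)$ with the Kogge--Stone network. The order $\msb$ attains these bounds. With any prefix network of $M$ cells, $T(C,\msb)=O((n+M)n)$.
\end{theorem}

\subsection{Adders of Given Depth}

Theorem~\ref{th:lower} is also tight between logarithmic and linear depth.

\begin{theorem}\label{th:trade}
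There is a constant $\gamma\ge2$ such that for $\gamma\log n\le d\le n$, the minimum of $T(C,\pi)$ over all $n$-bit adders $C$ of depth at most $d$ and all orders $\pi$ is
$$\Theta\!\left(\frac{n\log n}{\log(d/\log n)}\right).$$
\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{th:lower}. For the upper bound we use the classical multi-level look-ahead scheme of radix $q\ge2$. Split $\iv{n-1}{-1}$ recursively into between $2$ and $q$ subintervals. This can be done so that single positions are reached in a tree of height at most $h=\lceil\log_q(n+1)\rceil$.

For a tree node $I$ with $-1\notin I$, let $y_I$ be the product of the $v_l$ over all positions below $I$. Let a node $I$ have the children $I_1,\ldots,I_r$, from low to high. A bottom-up pass computes
$$v_I=v_{I_r}\circ(\cdots\circ(v_{I_2}\circ v_{I_1})).$$
A top-down pass computes $y_{I_1}=y_I$ and $y_{I_{e+1}}=v_{I_e}\circ y_{I_e}$, where undefined terms $y$ are omitted. The root gives $c_{n-1}$. For a single position $j\ge0$ we get $y_{\{j\}}=v_{j-1,-1}$, and a sum cell gives $s_j$.

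This is an interval circuit with $O(n)$ gates. Its depth is $O(qh)$, hence at most $\gamma'q\log n$ for a constant $\gamma'\ge1$. Each tree node is the upper range of at most two product cells, so $|W(C)|\le2(n+1)h+n$. By Lemma~\ref{le:count} the cost is $O(nh)$. Take $\gamma=2\gamma'$ and $q=\lfloor d/(\gamma'\log n)\rfloor$. Then $2\le q\le n$, the depth is at most $d$, and $h=O(\log n/\log(d/\log n))$.
\end{proof}

\section{Linear Verification}\label{se:lin}

By Theorem~\ref{th:cla}, no variable order makes symbolic simulation of the Brent--Kung or Kogge--Stone adder linear in the circuit size. The reason is that a BDD spends nodes on every position of an interval, even if it treats all of them alike. We now cross such an interval with a single edge. Related ideas are the interval abstraction of \cite{CDK:14} and Bryant's chain reduction \cite{Bry:18}, in which one node stands for a range of levels.

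Times in this section refer to a deterministic random access machine with unit cost for operations on indices and addresses. No hashing is used.

\subsection{Block Diagrams}

The {\em signature} $\sig(u)$ of a word $u$ over $\B^2$ is obtained by deleting every letter that has occurred earlier in $u$. Clearly
\begin{equation}\label{eq:sig}
\sig(uu')=\sig(\sig(u)\sig(u')).
\end{equation}
In algebraic terms, the signatures form the free left regular band on four letters. There are $4+12+24+24=64$ nonempty signatures.

For $I=\iv{j}{i}$ let $x_I=x_j\cdots x_i$. The set $S(I)$ of possible values of $\sig(x_I)$ consists of the nonempty signatures of length at most $|I|$.

An interval $I$ is a {\em block} of a function $f$ if $f(x)=f(x')$ whenever $x$ and $x'$ agree outside $I$ and $\sig(x_I)=\sig(x'_I)$. Single positions are always blocks. By (\ref{eq:sig}), subintervals of blocks are blocks. A common block of several functions is a block of every Boolean combination of them.

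\begin{example}\label{ex:gp}
We have $g_{j,i}=1$ exactly if the letter $11$ occurs in $x_j\cdots x_i$ with no $00$ before it. We have $p_{j,i}=1$ exactly if neither of these letters occurs, and $t_{j,i}=1$ exactly if $00$ does not occur. So $\iv{j}{i}$ is a block of all three functions, as is every interval disjoint from it.
\end{example}

Let $\kappa(f)$ be the least number of blocks of $f$ that partition $\iv{n-1}{-1}$. The {\em width} $w(f)$ is the maximum, over all $l$, of the number of subfunctions obtained by fixing the highest $l$ positions. The fixed positions split into at most $\kappa(f)$ blocks, whose signatures determine the subfunction. Hence
\begin{equation}\label{eq:width}
w(f)\le64^{\kappa(f)}.
\end{equation}
For a circuit, $\kappa(C)$ and $w(C)$ are the maxima over all signals. A {\em gap} is the place between two neighboring positions. It is {\em inside} an interval if both positions belong to the interval.

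A {\em block diagram} consists of a partition of $\iv{n-1}{-1}$ into intervals $I_1,\ldots,I_\ell$ from high to low, layers of nodes $Q_0,\ldots,Q_\ell$, and maps
$$\delta_h:Q_{h-1}\times S(I_h)\to Q_h.$$
Intervals are stored by their ends. The layer $Q_0$ contains only the root, and the nodes of $Q_\ell$ are labeled $0$ or $1$. The diagram is evaluated by following $\sig(x_{I_1}),\ldots,\sig(x_{I_\ell})$ from the root.

A diagram for $f$ is {\em reduced} if all nodes are reachable and the nodes of each layer represent different functions. Then $Q_h$ corresponds to the subfunctions obtained by fixing $I_1,\ldots,I_h$, so $|Q_h|\le w(f)$. It is {\em compact} if, in addition, no union $I_h\cup I_{h+1}$ is a block of $f$. We do not need compact diagrams to be unique, only to be short.

\begin{lemma}\label{le:short}
A compact diagram for $f$ has at most $2\kappa(f)-1$ intervals.
\end{lemma}
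\begin{proof}
Consider the $\kappa(f)-1$ gaps that separate the blocks of an optimal partition. Each of the $\ell-1$ unions $I_h\cup I_{h+1}$ has one of them inside, since it would otherwise be a subinterval of a block. A gap is inside at most two of these unions.
\end{proof}

\begin{lemma}\label{le:apply}
Let the predecessors of a gate be given by diagrams with at most $\ell$ intervals and at most $w$ nodes per layer. Then a compact diagram for the function $f$ of the gate can be computed in time $O(\ell w^3)$.
\end{lemma}
\begin{proof}
There are four steps.

{\em Refinement.} The common refinement of the partitions has at most $3\ell$ intervals. Bring each diagram to this partition as follows. At a new gap inside $I_h$, the nodes are the pairs $(q,\sigma)$, where $q\in Q_{h-1}$ and $\sigma$ is a possible signature of the part of $I_h$ above the gap. The next signature $\tau$ leads to $(q,\sig(\sigma\tau))$, or to $\delta_h(q,\sig(\sigma\tau))$ at the end of $I_h$. The node $q$ itself acts as the pair with empty $\sigma$. Each layer now has at most $64w$ nodes.

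{\em Product.} Form the layerwise product of the diagrams and label its last layer according to the gate. Remove the unreachable nodes. Each layer has $O(w^3)$ nodes and edges.

{\em Reduction.} Merge terminals with equal labels. Then, from the bottom up, merge the nodes of a layer that have equal successor lists. A list has at most $64$ entries, each a node number of size $O(w^3)$. Radix sort therefore takes $O(w^3)$ time per layer, as in the linear-time reduction of BDDs \cite{SW:93}.

{\em Joining.} Scan the intervals from high to low. Let $I$ be the current interval and $J$ the next one, with maps $\delta$ and $\delta'$. The nodes above $I$ are exactly the subfunctions of $f$ at that place, and the nodes below $J$ represent different functions. Hence $I\cup J$ is a block of $f$ if and only if, for every node $q$ above $I$, the node
$$\delta'(\delta(q,\sigma),\tau),\qquad\sigma\in S(I),\ \tau\in S(J),$$
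depends only on $\sig(\sigma\tau)$. This is tested in $O(1)$ time per node $q$. If the test succeeds, it defines the map for $I\cup J$. We then delete the layer between $I$ and $J$ and continue with $I\cup J$. Otherwise we continue with $J$.

The diagram stays reduced, and there are fewer than $3\ell$ tests. If $I\cup J$ is not a block, then it does not become one when $J$ grows later. So the result is compact.
\end{proof}

\begin{theorem}\label{th:alg}
There is a deterministic algorithm that verifies any circuit $C$ in time
$$O(|C|\,\kappa(C)\,w(C)^3)\ \le\ 2^{O(\kappa(C))}\,|C|.$$
It needs only the netlist with named inputs and outputs. If $C$ is not an adder, it returns a counterexample.
\end{theorem}
\begin{proof}
An input has a partition into at most three blocks. By Example~\ref{ex:gp}, the specification of $s_j$ has the blocks $\iv{n-1}{j+1}$, $\{j\}$, $\iv{j-1}{0}$ and $\{-1\}$, where empty intervals are dropped. That of $c_{n-1}$ has the blocks $\iv{n-1}{0}$ and $\{-1\}$. For each of these functions, a decision tree over the signatures is written down and made compact in $O(1)$ time.

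Process the gates in topological order by Lemma~\ref{le:apply}. By Lemma~\ref{le:short}, every resulting diagram has fewer than $2\kappa(C)$ intervals, and it has at most $w(C)$ nodes per layer. Finally compute the EXOR of each output with its specification. The circuit is an adder exactly if none of these diagrams contains a terminal $1$. Otherwise take a path to such a terminal, and extend each signature on it to the length of its interval by repeating the last letter. This gives a counterexample in $O(n)$ time. The second form of the bound follows from (\ref{eq:width}).
\end{proof}

\begin{remark}
Always $\kappa(f)\le n+1$, and $w(f)$ is at most the size of the BDD of $f$ under $\msb$, terminals included. So the algorithm is also polynomial whenever all signals have polynomial BDDs under this order.
\end{remark}

\subsection{Adder Circuits}

Call $a_i$, $b_i$, $c_{-1}$, $g_{j,i}$, $p_{j,i}$ and $t_{j,i}$ the {\em basic functions}.

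\begin{theorem}\label{th:linear}
If every signal of $C$ is a Boolean function of at most $r$ basic functions, then $C$ is verified in time $2^{O(r)}|C|$. In particular, every interval circuit is verified in time $O(|C|)$. This includes the RCA, the CoSA and the CLA over any prefix network.
\end{theorem}
\begin{proof}
Each basic function belongs to an interval of positions. For a given signal, cut $\iv{n-1}{-1}$ at the ends of its at most $r$ intervals. By Example~\ref{ex:gp}, each of the at most $2r+1$ pieces is a block of all these basic functions, and thus of the signal. So $\kappa(C)\le2r+1$, and Theorem~\ref{th:alg} applies.

A signal in a leaf is a function of at most two inputs. A signal in a cell of type $(j,m,i)$ is a function of $a_j$, $b_j$, $c_{-1}$, $v_{j-1,m+1}$ and $v_{m,\max\{i,0\}}$, where empty products are dropped. By (\ref{eq:codes}) we can take $r=7$.
\end{proof}

\begin{remark}
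The hypothesis concerns the functions of the signals and not the wiring. It therefore also admits prefix networks that form $v_{j,i}$ from overlapping ranges, and signals such as Ling's pseudo-carries $g_{j,j}+g_{j-1,i}$ \cite{Lin:81}. It is preserved, with a larger constant $r$, by any resynthesis in which each new signal is a function of boundedly many old ones.
\end{remark}

\subsection{Adder Circuits with Errors}

A verifier should also be fast on a wrong circuit. This does not follow directly from Theorem~\ref{th:linear}, since one wrong gate can change all signals behind it.

We say that $C'$ arises from $C$ by $k$ {\em edits} if at most $k$ gates are replaced or inserted. These gates may have arbitrary functions and arbitrary predecessors, as long as $C'$ is acyclic and has fan-in at most three. The outputs may be moved to arbitrary signals. A wrong gate type, a wrongly connected pin and a gate stuck at a constant are one edit each.

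\begin{theorem}\label{th:errors}
If $C'$ arises from an interval circuit $C$ by $k\ge1$ edits, then $\kappa(C')\le16k+6$. Hence $C'$ is verified in time $2^{O(k)}|C'|$, without knowledge of $C$, of $k$ or of the edits.
\end{theorem}
\begin{proof}
Gates that were left out of cells can be put back without affecting other signals, so we assume that all cells are complete. Let $K$ be the set of edited gates, and let $f$ be a signal of $C'$.

The {\em borders} of a cell with range $\iv{j}{i}$ are the gaps above $j$, below $j$ and below $i$, together with the gap between its two input ranges if it is not a leaf. The borders of an input are the gaps next to its position. Call a signal {\em relevant} if it is $f$, belongs to $K$, or is a predecessor in $C'$ of a gate of $K$. Mark the borders of all relevant inputs and of all cells that contain a relevant gate. Also mark the gap above position $-1$. At most $4(4k+1)+1$ gaps are marked, and they cut the positions into at most $16k+6$ intervals. Let $J$ be one of these. We show that $J$ is a block of $f$, and we may assume $|J|\ge2$.

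For $z\in\B^K$, let $C_z$ be $C'$ with the gates of $K$ replaced by the constants $z$. All wires of $C_z$ are wires of $C$.

{\em Step 1: in every $C_z$, the interval $J$ is a block of every relevant signal.} This is clear for inputs and for the gates of $K$. Any other relevant signal lies in a cell $X$ with marked borders. Let $\iv{j}{i}$ be the range of $X$. If $J$ is disjoint from it, the signal does not depend on $x_J$. Otherwise $J$ lies in the range of one input pair of $X$, and it contains neither $j$ nor $-1$.

The cells that feed $X$ in $C$, directly or indirectly, form a binary tree with one leaf for each position of $\iv{j}{i}$. Let $Y$ be the lowest cell of this tree whose range contains $J$. It is a product cell other than $X$. The gap between its input ranges is inside $J$ and hence unmarked, so $Y$ contains no gate of $K$. If the range of a cell below $Y$ meets $J$, it does not contain $J$. So the gap at one of its ends is inside $J$, and this cell contains no gate of $K$ either.

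Lower pairs are plain, so only the leaf at position $j$ can pass a pair $v'$ into the tree. Thus each leaf at a position $l\in J$ passes $v_l$. Expand the output of $Y$ through all cells whose ranges meet $J$. By associativity on all of $\B^2$, it equals
$$A\circ v_J\circ A'.$$
Here $A$ and $A'$ are products of outputs of cells with ranges disjoint from $J$, and either may be absent. They may be corrupted by the constants $z$, but they do not depend on $x_J$. By (\ref{eq:codes}) and Example~\ref{ex:gp}, $v_J$ is determined by $\sig(x_J)$. Since $x_J$ reaches $X$ only through the output of $Y$, Step 1 is proved.

{\em Step 2: in $C'$, the interval $J$ is a block of $f$.} Let $x$ and $x'$ agree outside $J$ and have the same signature on $J$. Let $z$ be the values of the gates of $K$ in $C'$ on input $x$. Then $C_z$ and $C'$ agree on $x$ in all signals. By Step 1, each relevant signal of $C_z$ has the same value on $x'$ as on $x$.

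The values of $C_z$ on $x'$ therefore satisfy all gate equations of $C'$. For a gate outside $K$ this holds by definition. For a gate in $K$ it holds because the gate and its predecessors have the same values as on $x$. As $C'$ is acyclic, these are the values of $C'$ on $x'$. Hence $f(x')=f(x)$.

The time bound now follows from Theorem~\ref{th:alg}.
\end{proof}

Verification thus stays linear for a constant number of edits and polynomial for $O(\log n)$ edits.

\begin{remark}
Under the Exponential Time Hypothesis, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ \cite{IPZ:01}. With $O(m)$ edits, such a formula can be built over the inputs of a $3m$-bit RCA and EXOR-ed to an output. The result is an adder exactly if the formula is unsatisfiable. Under this hypothesis, the bound of Theorem~\ref{th:errors} cannot be improved to $2^{o(k)}|C'|^{O(1)}$.
\end{remark}

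\section{Conclusion}

For the RCA, the CoSA and the standard CLAs, the polynomial bounds on symbolic simulation have been replaced by bounds that are tight over all fixed variable orders, provided the computed table is kept. In this model the CoSA and the Brent--Kung and Sklansky adders are, up to a constant factor, as cheap to simulate as any adder of logarithmic depth can be. Block diagrams bring the verification of all interval circuits down to the time needed to read the netlist, up to a constant factor, even if a bounded number of gates is wrong.

The results are asymptotic. The constants in Section~\ref{se:lin} are large, and we have not evaluated an implementation. It remains open whether the lower bounds persist under dynamic reordering. Since Lemmas~\ref{le:short} and~\ref{le:apply} use little about signatures beyond (\ref{eq:sig}), other finite semigroups may lead to linear bounds for further data path circuits.

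\begin{thebibliography}{18}

\bibitem{Dre:21}
R.~Drechsler, ``PolyAdd: Polynomial formal verification of adder circuits,'' in \emph{DDECS}, 2021, pp. 99--104. arXiv:2009.03242.

\bibitem{MD:21a}
A.~Mahzoon and R.~Drechsler, ``Late breaking results: Polynomial formal verification of fast adders,'' in \emph{Design Automation Conf.}, 2021, pp. 1376--1377.

\bibitem{MD:21b}
A.~Mahzoon and R.~Drechsler, ``Polynomial formal verification of prefix adders,'' in \emph{Asian Test Symp.}, 2021, pp. 85--90.

\bibitem{MD:26}
L.~M\"uller and R.~Drechsler, ``Machine-checked polynomial formal verification: Tighter adder bounds with AI-written Lean proofs,'' arXiv:2612.30879, 2026.

\bibitem{NKD:23}
M.~Nadeem, J.~Kleinekath\"ofer, and R.~Drechsler, ``Polynomial formal verification exploiting constant cutwidth,'' in \emph{Int. Workshop on Rapid System Prototyping}, 2023.

\bibitem{MND:26}
L.~M\"uller, M.~Nadeem, and R.~Drechsler, ``Cutwidth decomposition on circuit-AIGs: Taming verification complexity of arithmetic circuits,'' in \emph{ISQED}, 2026.

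\bibitem{CDK:14}
N.~Chong, A.~F. Donaldson, and J.~Ketema, ``A sound and complete abstraction for reasoning about parallel prefix sums,'' in \emph{POPL}, 2014.

\bibitem{Bry:86}
R.~E. Bryant, ``Graph-based algorithms for Boolean function manipulation,'' \emph{IEEE Trans. on Comp.}, vol.~35, no.~8, pp. 677--691, 1986.

\bibitem{BRB:90}
K.~S. Brace, R.~L. Rudell, and R.~E. Bryant, ``Efficient implementation of a BDD package,'' in \emph{Design Automation Conf.}, 1990, pp. 40--45.

\bibitem{LF:80}
R.~E. Ladner and M.~J. Fischer, ``Parallel prefix computation,'' \emph{J. ACM}, vol.~27, no.~4, pp. 831--838, 1980.

\bibitem{Skl:60}
J.~Sklansky, ``Conditional-sum addition logic,'' \emph{IRE Trans. on Electronic Computers}, vol.~EC-9, no.~2, pp. 226--231, 1960.

\bibitem{BK:82}
R.~P. Brent and H.~T. Kung, ``A regular layout for parallel adders,'' \emph{IEEE Trans. on Comp.}, vol.~31, no.~3, pp. 260--264, 1982.

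\bibitem{KS:73}
P.~M. Kogge and H.~S. Stone, ``A parallel algorithm for the efficient solution of a general class of recurrence equations,'' \emph{IEEE Trans. on Comp.}, vol.~22, no.~8, pp. 786--793, 1973.

\bibitem{Weg:2000}
I.~Wegener, \emph{Branching Programs and Binary Decision Diagrams}. SIAM, 2000.

\bibitem{Bry:18}
R.~E. Bryant, ``Chain reduction for binary and zero-suppressed decision diagrams,'' in \emph{TACAS}, 2018.

\bibitem{SW:93}
D.~Sieling and I.~Wegener, ``Reduction of OBDDs in linear time,'' \emph{Information Processing Letters}, vol.~48, no.~3, pp. 139--144, 1993.

\bibitem{Lin:81}
H.~Ling, ``High-speed binary adder,'' \emph{IBM J. Research and Development}, vol.~25, no.~3, pp. 156--166, 1981.

\bibitem{IPZ:01}
R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Computer and System Sciences}, vol.~63, no.~4, pp. 512--530, 2001.

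\end{thebibliography}
\end{document}
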